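# Connectivity Does Not Guarantee Robust Identification of Misbehaving Agents in Linear Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact measurements, connectivity $k+1$ generically allows every agent of a linear consensus network to detect $k$ misbehaving agents, and connectivity $2k+1$ allows it to identify them. We ask whether a choice of time-invariant row-stochastic weights can make these guarantees robust to measurement errors. First, for every fixed $\kappa\ge2$, we construct arbitrarily large $\kappa$-connected digraphs of bounded degree on which no choice does. For all weights, a unit sinusoid injected by one agent reaches about a third of the $n$ agents with amplitude $e^{-\Omega(n)}$. For these observers, about $n/3$ different agents also explain a unit drift of the consensus value equally well, up to $e^{-\Omega(n)}$ times a commute time of the weights. Second, this order is exact: every $k$-connected digraph of bounded in-degree has weights with gain at least $e^{-O(n)}$ from any $k$ agents to any observer. Third, on undirected chains of cliques and for fixed $k$, the best such gain is exponentially small at connectivity $2k-1$ and at least inverse polynomial at connectivity $2k$.

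## I. Introduction

In a linear consensus network, each agent repeatedly replaces its state with a weighted average of the states it receives. One agent that departs from this rule can move the agreed value arbitrarily. It is therefore important to know when the other agents can notice the departure and locate its source.

As in Byzantine agreement [3], the known answer depends on vertex connectivity. Sundaram and Hadjicostis [2] and Pasqualetti, Bicchi, and Bullo [1] show that connectivity $2k+1$ permits the identification of $k$ malicious agents for almost all weights. It is also shown in [1] that connectivity $k+1$ suffices to detect $k$ agents, and to identify them if they are merely faulty. See [4], [5] for later developments. These results are rank conditions, and they assume exact measurements. The conclusion of [1] asks for a characterization of the gain from the misbehaving inputs to an observer, and for a study of optimized protocols.

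Several quantitative results have appeared since. The impact of stealthy attacks on a given system is studied in [6], and the placement of monitors in [7]. Sarker and Roy [8] prove that the gains of a consensus network do not increase across cutsets. Exponentially small controllability and observability Gramians are derived in [9], [10] from assumptions on the eigenvalues and eigenvectors. For symmetric matrices, exponential decay of the resolvent away from the spectrum is classical [11]. On the other hand, strongly nonsymmetric weights can carry signals over long distances [12], which suggests that a good design might make the thresholds of [1], [2] robust.

Our work differs from these references in that the designer may choose any consensus matrix on the graph. We assume no symmetry, no spectral condition, and no lower bound on the weights. Moreover, our lower bounds concern the inputs of a fixed number of agents, not the reconstruction of the whole state. As in [1], the matrix is time-invariant and must serve every observer. We know of no earlier exponential lower bound under these conditions.

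Our contributions are stated in terms of $\Gamma_k(G)$, the largest gain that the weights on $G$ can guarantee over all observers, all frequencies, and all sets of at most $k$ agents. Detection of $k$ agents is governed by $\Gamma_k$, and identification by $\Gamma_{2k}$.

1. For every $\kappa\ge2$, there are arbitrarily large $\kappa$-connected digraphs with
$$\Gamma_1\le 2^8\exp\big(-n/(2^{16}\kappa^44^\kappa)\big).$$
Thus no fixed connectivity protects against a single agent. A companion bound applies to the identification of an agent with a constant bias (Theorem IV.1).
2. Every $k$-connected digraph with in-degrees at most $d$ satisfies $\Gamma_k\ge(16d)^{-33n}$ (Theorem V.1). Hence $\log(1/\Gamma_k)=\Theta(n)$ on our examples, for fixed $\kappa\ge k$.
3. On undirected chains of cliques and for fixed $k$, we have $\Gamma_k\le e^{-\Omega(n)}$ at connectivity at most $2k-1$, and $\Gamma_k\ge n^{-O(1)}$ at connectivity $2k$ (Theorems VI.1 and VI.2). So a connectivity condition for undirected graphs that avoids exponential precision must require at least $2k$ for detection and $4k$ for identification.

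The directed examples rest on a phenomenon discovered by Thomassen [13]: high connectivity of a digraph does not ensure two disjoint paths with prescribed ends. We give an explicit construction because we need its size, and we claim no novelty for the phenomenon.

Section II defines the gain and collects our tools. Section III constructs the directed networks, and Section IV bounds their gain. Section V contains the matching choice of weights, and Section VI treats undirected networks. Sections VII and VIII give an example and our conclusion.

## II. Notation and preliminary concepts

Let $G=(V,E)$ be a digraph with $n$ vertices, and let $N_v=\{u\ne v:(u,v)\in E\}$. The graph is *$\kappa$-connected* if $n>\kappa$ and it remains strongly connected after fewer than $\kappa$ vertices are deleted. An undirected edge stands for two opposite edges. A *consensus matrix* on $G$ is a primitive row-stochastic matrix $A=[a_{vu}]$ with $a_{vu}=0$ for $u\notin N_v\cup\{v\}$. Following [1], a set $K$ of misbehaving agents and an observer $j$ define the system
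$$x(t+1)=Ax(t)+B_Ku_K(t),\qquad y_j(t)=C_jx(t),$$
where $B_K$ has columns $e_a$, $a\in K$, and $C_j$ selects the coordinates in $N_j\cup\{j\}$. Unmarked norms are $\infty$-norms, and $\|h\|_W=\max_{v\in W}|h_v|$.

**Definition 1 (Gain).** For $|z|=1$, a vector $h\in\mathbb C^n$ is a *response* to the input $g$ if $(zI-A)h=B_Kg$. Let $U(z,K)$ be the space of all responses. Define
$$\gamma(A,K,j)=\inf\frac{\|C_jh\|}{\|g\|},\qquad \Gamma_k(G)=\sup_A\ \min_{j\in V,\ 1\le|K|\le k}\gamma(A,K,j).$$
The infimum is over $|z|=1$ and responses with $g\ne0$. The supremum is over consensus matrices on $G$.

**Remark 1 (Meaning of the gain).** The input $\operatorname{Re}(z^tg)$ sustains the trajectory $\operatorname{Re}(z^th)$, which can be added to any nominal trajectory. If $\Gamma_k<\varepsilon$, then for all weights some input of unit amplitude is hidden forever from some observer by measurement errors of size $\varepsilon$. If $\Gamma_{2k}<\varepsilon$, splitting $K$ in two gives disjoint sets of at most $k$ agents whose outputs agree within $\varepsilon$. Conversely, by Parseval's identity, every finite-energy input applied from $x(0)=0$ satisfies $\|y_j\|_{\ell_2}\ge|K|^{-1/2}\gamma(A,K,j)\|u_K\|_{\ell_2}$. In this sense $\log_2(1/\Gamma_k)$ counts the bits of accuracy that an observer needs. $\square$

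Let $\xi_t$ be the Markov chain with transition matrix $A$. It moves against the edges of $G$. Let $\pi$ be its stationary row vector, so that $\pi x$ is the consensus value reached from $x$. Write
$$T_W=\min\{t\ge0:\xi_t\in W\},\qquad T_v^+=\min\{t\ge1:\xi_t=v\}.$$
For $a\ne b$, the *commute time* $\tau_{ab}=\mathbb E_aT_b+\mathbb E_bT_a$ of any finite irreducible chain satisfies [14, Ch. 2]
$$\pi_a\,\mathbb P_a(T_b<T_a^+)=1/\tau_{ab}.\tag{1}$$

We say that $W$ *shields* $v$ if every path of $G$ from $K$ to $v$ meets $W$. The next lemma is a probabilistic form of the cutset property in [8].

**Lemma II.1 (Maximum principle).** *If $h\in U(z,K)$ and $W$ shields $v$, then*
$$h_v=\mathbb E_v\big[z^{-T_W}h(\xi_{T_W})\big].$$
*In particular $|h_v|\le\|h\|_W$. Moreover, $\|h\|=\|h\|_K$ and $\dim U(z,K)=|K|$.*

*Proof.* Outside $K$ we have $zh_v=\sum_ua_{vu}h_u$. Hence $z^{-t}h(\xi_t)$, stopped at $T_K$, is a bounded martingale. Since $T_W\le T_K$, optional stopping gives the formula. Taking $W=K$ shows that $\|h\|=\|h\|_K$, so the dimension is at most $|K|$. It is at least $|K|$ because $U(z,K)$ is defined by $n-|K|$ equations. $\blacksquare$

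For $\eta\in(0,1)$ and a random positive integer $T$, call $z$ *$\eta$-good for $T$* if $\operatorname{Re}\mathbb Ez^{-T}\le1-\eta$.

**Lemma II.2 (Random frequencies).** *A uniformly random point of the unit circle fails to be $\eta$-good for $T$ with probability at most $2\sqrt\eta$.*

*Proof.* Let $z=e^{i\theta}$. Since $1-\cos\phi\ge2\phi^2/\pi^2$ on $[-\pi,\pi]$, for each fixed integer $m\ge1$ the event $1-\cos m\theta<2\eta$ has probability at most $\sqrt\eta$. If $z$ is not good, Markov's inequality gives $1-\cos T\theta<2\eta$ with probability above $1/2$ over $T$. Average over $\theta$. $\blacksquare$

**Lemma II.3 (Effect of returns).** *Let $h\in U(z,K)$ have input $g$.*

*(i) Let $W$ shield $v\notin W$, and let $\rho=\mathbb P_v(T_v^+<T_W)>0$. If $z$ is $\eta$-good for the return time $T_v^+$ conditioned on $T_v^+<T_W$, then $|h_v|\le(1-\eta\rho)\|h\|_W$.*

*(ii) If $z$ is $\eta$-good for the return time $T_a^+$ of every $a\in K$, then $\|h\|\le|K|\,\|g\|/\eta$.*

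*Proof.* (i) Let $r=\mathbb E_v[z^{-T_v^+};\,T_v^+<T_W]$. Stopping at $\min(T_v^+,T_W)$ gives $|1-r|\,|h_v|\le(1-\rho)\|h\|_W$. We have $|1-r|\ge1-\rho+\eta\rho$, and $(1-\rho)/(1-\rho+\eta\rho)\le1-\eta\rho$.

(ii) Let $h^a\in U(z,\{a\})$ satisfy $h^a_a=1$, so that $\|h^a\|=1$. Its input is $z(1-\mathbb E_az^{-T_a^+})$, which has modulus at least $\eta$. The vectors $h^a$ are therefore independent and form a basis of $U(z,K)$. If $h=\sum_ac_ah^a$, then $|g_a|\ge\eta|c_a|$ for every $a$. $\blacksquare$

By part (i), a response decays at most frequencies wherever the chain is likely to return to a vertex. We next build graphs in which no choice of weights avoids such returns.

## III. Highly connected chains of barriers

**Definition 2 (Barrier).** A *barrier* is a digraph with two disjoint vertex sets $X$ and $Y$, its left and right *ends*, such that every walk from $X$ to $Y$ and every walk from $Y$ to $X$ share a vertex outside $X\cup Y$.

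Reversing all edges preserves this property. To *concatenate* two barriers, we identify the right end of the first with the left end of the second. Let $M$ be the identified set. A *collector* is a new vertex with an edge from every vertex of the concatenation and an edge to every vertex of $M$. A *distributor* is a new vertex with an edge from every vertex of $M$ and an edge to every vertex of the concatenation.

**Lemma III.1 (Doubling).** *Concatenating two barriers and adding one collector, or one distributor, gives a barrier whose ends are the two outer ends.*

*Proof.* By edge reversal it suffices to consider a collector $w$. Let $P$ be a walk from the left end to the right end, and let $P'$ be a walk in the opposite direction. If both contain $w$, we are done. Otherwise, by symmetry, assume that $P'$ avoids $w$. Until its first visit to $M$, the walk $P'$ stays in the second barrier, and so crosses it from right to left.

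The walk $P$ visits $M$, because $M$ separates the ends in the concatenation and every visit to $w$ is followed by a visit to $M$. After its last visit to $M$, it avoids $w$ and crosses the second barrier from left to right. The two crossings share a vertex outside the ends of the second barrier. $\blacksquare$

Fix $\kappa\ge2$. The graph $H_0$ consists of two $\kappa$-cliques $X$ and $Y$ and a $\kappa\times\kappa$ grid with edges $(r,c)\to(r,c+1)$ and $(r,c)\to(r+1,c)$. We add all edges

- from $X$ to the first column, and from the last column to $Y$;
- from $Y$ to the first row, and from the last row to $X$.

A walk from $X$ to $Y$ contains a crossing of the grid from the first column to the last. A walk from $Y$ to $X$ contains a crossing from the first row to the last. These meet by planarity, so $H_0$ is a barrier.

For $i=1,\dots,2\kappa$, form $H_i$ by concatenating two copies of $H_{i-1}$ and adding a collector if $i\le\kappa$, or a distributor if $i>\kappa$. By Lemma III.1, $H=H_{2\kappa}$ is a barrier. It has
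$$4^\kappa(\kappa^2+\kappa+1)+\kappa-1\le2\kappa^24^\kappa$$
vertices.

Let $D(\kappa,L)$ be the concatenation of $6L$ copies of $H$. We call the ends of these copies *junctions*, and denote them by $J_0,\dots,J_{6L}$ from left to right. The degrees of $D(\kappa,L)$ are bounded in terms of $\kappa$ alone, and
$$n\le12L\kappa^24^\kappa.\tag{2}$$

**Lemma III.2 (Connectivity).** *The graph $D(\kappa,L)$ is $\kappa$-connected.*

*Proof.* Delete fewer than $\kappa$ vertices. Every copy of $H_0$ retains a vertex in each end, a whole row, and a whole column. Consecutive copies share an end, so all surviving clique vertices lie in one strong component. Each surviving collector or distributor has edges to and from a whole clique, and so belongs to this component. Each grid vertex has edges to $\kappa$ collectors and from $\kappa$ distributors, and at least one of each survives. $\blacksquare$

## IV. Detection and identification in directed networks

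Fix a consensus matrix on $D(\kappa,L)$, and put $p=1/(2\kappa)$. A *window* is a triple $(J^-,J^0,J^+)$ of consecutive junctions. We call it *rightward* if some $v^*\in J^+$ satisfies
$$\mathbb P_v\big(T^+_{v^*}<T_{J^-}\big)\ge p\qquad\text{for all }v\in J^+.\tag{3}$$
We call it *leftward* if the same holds with $J^-$ and $J^+$ exchanged. A rightward window will attenuate signals that travel to the right.

**Lemma IV.1 (Forced returns).** *Every window is rightward or leftward.*

*Proof.* Start the chain at some $v_0\in J^0$. It reaches one of $J^-,J^+$ before the other with probability at least $1/2$, say $J^+$. Since $|J^+|=\kappa$, there is $v^*\in J^+$ such that the function $\varphi(v)=\mathbb P_v(T_{v^*}<T_{J^-})$ has $\varphi(v_0)\ge p$. Let $Z=\{v:\varphi(v)\ge p\}$.

Some trajectory of positive probability leads from $v_0$ to $v^*$ inside $Z$. Otherwise the chain would almost surely leave $Z$ before hitting $v^*$, and stopping at the exit time would give $\varphi(v_0)<p$. This trajectory contains a crossing of the barrier between $J^0$ and $J^+$, from $J^0$ to $J^+$.

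Now start the chain at any $v\in J^+$. Before reaching $J^-$, it crosses the same barrier in the opposite direction. It therefore visits $Z\setminus J^+$, at a positive time earlier than $T_{J^-}$. From the first such visit, it reaches $v^*$ before $J^-$ with probability at least $p$. $\blacksquare$

**Theorem IV.1 (One misbehaving agent).** *Let $\kappa\ge2$ and $L\ge1$. For every consensus matrix on $D(\kappa,L)$, there are disjoint sets $S$ and $O$, of $(n-\kappa)/3$ agents each, with the following properties.*

*(i) Let $a\in S$. For all $z$ in a subset of the unit circle of relative measure at least $5/8$, the response $h$ to the input $g=1$ at $a$ satisfies $\|h\|\le2^8$ and*
$$\|C_jh\|\le2^8\exp\big(-L/(2^{12}\kappa^2)\big)\qquad\text{for all }j\in O.$$
*In particular, $\Gamma_1\le2^8\exp\big(-n/(2^{16}\kappa^44^\kappa)\big)$.*

*(ii) Let $a,b\in S$ be distinct, and let $\nu>0$. Consider the trajectory from any state $x_1$ with constant input $\nu/\pi_a$ at $a$. There is a state $x_2$, with $\|x_1-x_2\|\le\nu\tau_{ab}$, from which the constant input $\nu/\pi_b$ at $b$ produces the same outputs up to*
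$$\nu\,\tau_{ab}\,e^{-L/(4\kappa)}$$
*at every time and every $j\in O$. Along both trajectories, $\pi x(t)$ increases by $\nu$ per step.*

*Proof.* Divide the part between $J_{2L}$ and $J_{4L}$ into $L$ consecutive windows. By Lemma IV.1, at least $L/2$ of them have the same type. We assume that they are rightward, the other case being the mirror image. Let $S$ be the vertices strictly to the left of $J_{2L}$, and let $O$ be those strictly to the right of $J_{4L}$.

For a response with $K\subseteq S$, Lemma II.1 shows that $\|h\|_{J_i}$ is nonincreasing for $i\ge2L$, and that $\|C_jh\|\le\|h\|_{J_{4L}}$ for $j\in O$.

*Part (i).* Let $\eta=2^{-8}$, and choose $z$ uniformly at random. Call a rightward window good if $z$ is $\eta$-good for the return time of $v^*$, conditioned on returning before $T_{J^-}$. By Lemma II.2, each window fails to be good with probability at most $1/8$. So more than half of them fail with probability at most $1/4$. With probability at least $5/8$, therefore, at least $L/4$ windows are good and $z$ is also $\eta$-good for $T_a^+$.

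For such $z$, Lemma II.3(ii) gives $\|h\|\le2^8$. In a good window, (3) and Lemma II.3(i) give $|h_{v^*}|\le(1-\eta p)\|h\|_{J^-}$. Apply Lemma II.1 with $W=J^-\cup\{v^*\}$, and use (3) again, to obtain
$$\|h\|_{J^+}\le(1-\eta p^2)\|h\|_{J^-}.$$
Hence $\|C_jh\|\le2^8\exp(-\eta p^2L/4)$, as claimed. The bound on $\Gamma_1$ follows from (2).

*Part (ii).* Let $h_v=\mathbb P_v(T_a<T_b)\in[0,1]$. By (1),
$$(I-A)h=\frac1{\tau_{ab}}\Big(\frac{e_a}{\pi_a}-\frac{e_b}{\pi_b}\Big).\tag{4}$$
We use Doeblin's contraction argument. By Lemma II.1, the intervals spanned by the values of $h$ on $J_{2L},J_{2L+1},\dots$ are nested. In a rightward window, let $\mathcal I$ be the interval for $J^-$. Since $h_{v^*}\in\mathcal I$, inequality (3) places all values on $J^+$ in $ph_{v^*}+(1-p)\mathcal I$. The interval for $J_{4L}$ thus has length at most $(1-p)^{L/2}\le e^{-L/(4\kappa)}$. It contains every value of $h$ seen by an agent of $O$.

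Let $m$ belong to this interval, and put $x_2=x_1-\nu\tau_{ab}(h-m\mathbf 1)$. By (4), the two trajectories differ by $\nu\tau_{ab}(h-m\mathbf 1)$ at all times, which proves both bounds. The last assertion follows from $\pi A=\pi$. $\blacksquare$

Neither part requires collusion or knowledge of the network state. The inputs are a sinusoid of random frequency and a constant bias.

**Remark 2 (Commute time and random noise).** The factor $\tau_{ab}$ fixes the time scale: replacing $A$ by $(1-\theta)I+\theta A$ divides both $\tau_{ab}$ and the output difference by $\theta$. It can be polynomial on any strongly connected graph. Indeed, average the identity with one permutation matrix for each edge, supported on a cycle through that edge. Then $\pi$ is uniform and each edge has weight at least $n^{-2}$, so (1) and the triangle inequality give $\tau_{ab}\le n^4$.

Suppose that the observer reads $m$ states with independent Gaussian errors of variance $\sigma^2$. By Pinsker's inequality, after $t$ steps the two hypotheses in (ii) are at total variation distance at most $\sqrt{mt}\,\nu\tau_{ab}e^{-L/(4\kappa)}/(2\sigma)$. For fixed $\kappa,\nu,\sigma$, either the commute time or the identification time is thus exponential in $n$. $\square$

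**Remark 3 (Known initial state).** As in [1], the observer does not know the initial state. This assumption can be removed by switching the input on slowly. Let $\alpha(t)=\min(t/N,1)$, and apply $\alpha(t)z^tg$ from $x(0)=0$. The error $e(t)=x(t)-\alpha(t)z^th$ obeys
$$e(t+1)=Ae(t)-\big(\alpha(t+1)-\alpha(t)\big)z^{t+1}h.$$
If $z\ne1$, then $zI-A$ is invertible, and summing the geometric series gives $\sup_t\|e(t)\|\to0$ as $N\to\infty$. If $z=1$, add $(\alpha(t+1)-\alpha(t))\pi h/\pi_b$ to the input of some $b\in K$. The forcing term is then annihilated by $\pi$, and the same conclusion holds. $\square$

## V. Weights that attain the exponential order

We now show that, at bounded in-degree, no family of $k$-connected graphs has $\Gamma_k$ decaying faster than exponentially.

**Lemma V.1 (Small values of a polynomial).** *Let $f$ be a complex polynomial of total degree $m$, affine in each variable, with a monomial of degree $m$ whose coefficient is $c\neq0$. If the variables are independent and uniform on $[0,1/d]$, then $\mathbb E|f|^{-1/2}\le|c|^{-1/2}(8d)^{m/2}$.*

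*Proof.* The case $m=0$ is clear. Otherwise write $f=f_1w+f_0$, where $w$ is a variable of the monomial. Integrating over $w$ gives
$$\mathbb E_w|f|^{-1/2}\le|f_1|^{-1/2}\,d\int_{-1/(2d)}^{1/(2d)}|t|^{-1/2}\,\mathrm dt=(8d)^{1/2}|f_1|^{-1/2}.$$
Apply induction to $f_1$, which has degree $m-1$. $\blacksquare$

**Theorem V.1 (Achievable gain).** *If $G$ is $k$-connected and $|N_v|\le d$ for all $v$, then $\Gamma_k(G)\ge(16d)^{-33n}$.*

*Proof.* Let $R=(16d)^n$. Choose independent variables $w_{vu}$, $u\in N_v$, uniform on $[0,1/d]$, and an independent $s$ uniform on $[1/2,1]$. Let $\Lambda$ have rows $\sum_uw_{vu}(e_v-e_u)^{\mathsf T}$. Almost surely $A=I-s\Lambda$ is a consensus matrix. It suffices to treat $|K|=k$, and there are at most $n2^n\le R^{1/2}$ pairs $(K,j)$.

*A minor for each pair.* By Menger's theorem there are $k$ disjoint paths, possibly trivial, from $K$ to $N_j$. Let $J$ be the set of their last vertices. Extend the paths to a spanning forest of out-trees rooted at $K$, and let $\sigma(v)$ be the parent of $v\notin K$. Each tree contains exactly one vertex of $J$.

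Let $f(z)$ be the minor of $zI-A$ with rows $V\setminus K$ and columns $V\setminus J$. It is affine in each $w_{vu}$ and has total degree $n-k$ in these variables. The coefficient of $\prod_{v\notin K}w_{v\sigma(v)}$ is $\pm s^{n-k}$, because the incidence matrix of a tree with one vertex column removed has determinant $\pm1$. For fixed $z$, Lemma V.1 and Markov's inequality give
$$\mathbb P\big(|f(z)|\le R^{-m}\big)\le R^{(1-m)/2}.\tag{5}$$

The zeros of $f$ have the form $1+s\zeta$, where $\zeta$ ranges over at most $n$ numbers that depend only on $\Lambda$. For $\zeta\ne0$, put $s_\zeta=-2\operatorname{Re}\zeta/|\zeta|^2$, so that
$$|1+s\zeta|^2-1=s|\zeta|^2(s-s_\zeta).\tag{6}$$

*Choice of the weights.* Consider the following conditions, each imposed on all pairs:

(a) $|f(1)|>R^{-4}$;

(b) $|s-s_\zeta|\ge R^{-2}$ for every $\zeta\ne0$;

(c) $|f|>R^{-32}$ at $R^{14}$ fixed, equally spaced points of the unit circle.

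By (5), conditions (a) and (c) each fail with probability at most $1/R$. Condition (b) fails with probability at most $4R^{-2}\cdot nR^{1/2}\le4/R$. Since $R>6$, we can fix weights satisfying all three.

*A bound on the whole circle.* For $|z-1|\le1$, the rows of $zI-A$ have $1$-norm at most $3$, so $|f(z)|\le3^n$. The Schwarz lemma gives $|f(z)-f(1)|\le R|z-1|$ there. By (a), every zero has $|\zeta|\ge R^{-5}$. By (6) and (b), every zero is then at distance at least $\min(1,R^{-12}/6)\ge R^{-13}$ from the circle.

Each $z$ on the circle is within $R^{-13}$ of a point $z'$ from (c). Hence $|z'-z_0|\le2|z-z_0|$ for every zero $z_0$. Factoring $f$ gives $|f(z)|\ge2^{-n}R^{-32}$.

Finally, let $h\in U(z,K)$, and solve the equations indexed by $V\setminus K$ for the coordinates outside $J$. The rows have $1$-norm at most $2$, so Cramer's rule gives $\|h\|\le n4^nR^{32}\|h\|_J$. Therefore $\|g\|\le2\|h\|\le R^{33}\|C_jh\|$. $\blacksquare$

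Since $\Gamma_k\le\Gamma_1$, Theorems IV.1 and V.1 yield
$$\log\frac1{\Gamma_k(D(\kappa,L))}=\Theta(n)\quad\text{as }L\to\infty,$$
for fixed $\kappa\ge2$ and $1\le k\le\kappa$.

## VI. Detection and identification in undirected networks

Let $Q(\kappa,L)$ be the undirected graph with layers $V_1,\dots,V_L$ of $\kappa$ vertices each, in which two vertices are adjacent when they lie in equal or consecutive layers. For $L\ge3$ its connectivity is $\kappa$. Informally, an agent can relay a signal with little loss in only one direction, so carrying $k$ signals each way takes $2k$ agents per layer.

**Theorem VI.1 (Connectivity below $2k$).** *For every $k\ge1$ there are $c_k,c_k'>0$ such that $\Gamma_k(Q(\kappa,L))\le c_k'e^{-c_kn}$ whenever $1\le\kappa\le2k-1$ and $L\ge3$.*

*Proof.* Since $\Gamma_k$ is nonincreasing in $k$, we may assume $k\le\kappa$. Fix a consensus matrix. For $1<i<L$, let
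$$S_i^\pm=\Big\{v\in V_i:\sum_{u\in V_{i\pm1}}a_{vu}>\tfrac12\Big\}.$$
These two sets are disjoint, so one of them has fewer than $k$ elements. By symmetry, assume that $|S_i^-|<k$ for at least $(L-2)/2$ layers, and call these layers *narrow*. Take $K\subseteq V_1$ with $|K|=k$, and take $j\in V_L$. Put
$$\eta=(16\kappa)^{-2},\qquad\beta=2^{-\kappa-1}/\kappa,\qquad\delta=2^{-\kappa-1}\eta\beta.$$

*Choice of the frequency.* For $v\in V_i$, let $\rho_v=\mathbb P_v(T_v^+<T_{V_{i-1}})$. Call a narrow layer good if $z$ is $\eta$-good for the corresponding conditioned return time of each of its vertices with $\rho_v>0$. For random $z$, a narrow layer fails to be good with probability at most $1/8$. The hypothesis of Lemma II.3(ii) also fails with probability at most $1/8$. As in Theorem IV.1, we can fix $z$ for which that hypothesis holds and at least $(L-2)/4$ layers are good.

The seminorms $\|h\|_{V_i}$ on $U=U(z,K)$ are nonincreasing in $i$, and $\|C_jh\|\le\|h\|_{V_{L-1}}$. If $\|h\|_{V_{L-1}}=0$ for some $h\ne0$, the gain is zero. We may thus assume that these seminorms are norms for $i\le L-1$.

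*One direction contracts in each good layer.* Let $V_i$ be good. Since $\dim U=k>|S_i^-|$, some nonzero $h\in U$ satisfies
$$\sum_{u\in V_{i-1}}a_{vu}h_u=0\qquad\text{for all }v\in S_i^-.$$
Normalize it so that $\|h\|_{V_{i-1}}=1$. Then $|h_v|\le1/2$ on $S_i^-$. Together with Lemma II.3(i), this gives $|h_v|\le1-\eta\beta$ on the set
$$Z=S_i^-\cup\{v\in V_i:\rho_v\ge\beta\}.$$

From a vertex of $V_i\setminus Z$, the next step avoids $V_{i-1}$ with probability at least $1/2$. The chain then visits $V_i$ again before $V_{i-1}$. So from any vertex of $V_i$, with probability at least $2^{-\kappa}$, it either hits $Z$ or makes $\kappa+1$ visits to $V_i\setminus Z$ before $T_{V_{i-1}}$. The second event requires a return to a vertex with $\rho_v<\beta$, and so has probability at most $\kappa\beta$. Hence the chain hits $Z$ before $V_{i-1}$ with probability at least $2^{-\kappa-1}$. Lemma II.1, with $W=Z\cup V_{i-1}$, yields $\|h\|_{V_i}\le1-\delta$.

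*Combining the layers.* The vector $h$ depends on the layer, so we compare volumes. Let $\mathcal B_i$ be the unit ball of $\|\cdot\|_{V_i}$ in $U\cong\mathbb R^{2k}$. These balls increase with $i$. For a good layer, $\mathcal B_i$ contains $h/(1-\delta)$. By convexity it contains
$$\frac{1-\delta/2}{1-\delta}\,h+\frac\delta2\,\mathcal B_{i-1},$$
which is disjoint from $\mathcal B_{i-1}$ by the triangle inequality. Thus the volume grows by a factor of at least $1+(\delta/2)^{2k}$ at each good layer. Comparing $\mathcal B_{L-1}$ with dilates of $\mathcal B_1$, we find $h'\in\mathcal B_{L-1}$ with
$$\|h'\|_{V_1}\ge\big(1+(\delta/2)^{2k}\big)^{(L-2)/(8k)}.$$
We have $\|C_jh'\|\le1$, while the input of $h'$ has norm at least $\eta\|h'\|_{V_1}/k$ by Lemma II.3(ii). Since $n=\kappa L$ and $\kappa<2k$, the theorem follows. $\blacksquare$

For the converse we use the inequality of Brudnyi and Ganzburg [15]. If $f$ is a real polynomial of degree at most $q$, if $\Omega\subset\mathbb R^m$ is a convex body, and if $\Omega'\subseteq\Omega$ has positive measure, then
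$$\sup_\Omega|f|\le\Big(\frac{4m\operatorname{vol}\Omega}{\operatorname{vol}\Omega'}\Big)^q\sup_{\Omega'}|f|.\tag{7}$$

**Theorem VI.2 (Connectivity $2k$).** *For every $k\ge1$ there is $b_k$ such that $\Gamma_k(Q(2k,L))\ge n^{-b_k}$ for all $L\ge3$.*

*Proof.* Split each layer into two halves of size $k$. Arrange the halves in a ring $W_1,\dots,W_{2L}$, with $W_i\cup W_{2L+1-i}=V_i$. Define $A$ by
$$x_{W_i}(t+1)=M_ix_{W_{i-1}}(t),$$
with indices modulo $2L$. Each $M_i$ has unit row sums, and all off-diagonal entries are independent and uniform on $[0,1/(4n)]$. Almost surely $A$ is stochastic and irreducible. We make it primitive at the end.

Since $\|M_i-I\|\le1/(4L)$, every product $F$ of at most $2L$ of these matrices satisfies $\|F-I\|\le e^{1/2}-1<2/3$. Therefore
$$\|F^{-1}\|\le3,\qquad|\det F|\ge3^{-k}.\tag{8}$$

Fix $K$ with $|K|=k$, and fix an observer $j$. It sees a whole half, which we relabel cyclically as $W_{2L}=W_0$. If $a\in K$ is the $r$-th vertex of $W_i$, with $1\le i\le2L$, put $i(a)=i$ and $v_a=M_{2L}\cdots M_{i+1}e_r$. Following a response once around the ring gives
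$$\big(z^{2L}I-M_{2L}\cdots M_1\big)h_{W_0}=\sum_{a\in K}z^{i(a)-1}g_av_a.\tag{9}$$
We bound $\Delta=\det[v_a]_{a\in K}$ from below. It does not depend on $z$.

Let $i_1<\dots<i_q$ be the distinct values of $i(a)$. Condition on all matrices except $M_{i_2},\dots,M_{i_q}$. Then $\Delta$ is a polynomial of degree at most $k^2$ in $m\le k^3$ off-diagonal entries.

Let $F_l=M_{i_l-1}\cdots M_{i_{l-1}+1}$, and evaluate this polynomial at $M_{i_l}=\Pi_lF_l^{-1}$, where $\Pi_l$ is a permutation matrix. These matrices have unit row sums and, by (8), entries in $[-3,3]$. Choose the $\Pi_l$ successively, so that the coordinate vectors of the earlier agents avoid the coordinates of $K\cap W_{i_l}$. This is possible because $|K|=k$. Then $[v_a]$ equals $M_{2L}\cdots M_{i_q+1}$ up to the order of its columns. By (8),
$$\sup_{[-3,3]^m}|\Delta|\ge3^{-k}.$$
If $m=0$, this is the required bound. Otherwise (7) gives
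$$\mathbb P(|\Delta|\le\varepsilon)\le4m(24n)^m(3^k\varepsilon)^{1/k^2}.$$
A union bound over at most $n^{k+1}$ pairs $(K,j)$ yields weights with $|\Delta|\ge n^{-O_k(1)}$ for all pairs.

The entries of $v_a$ lie in $[0,1]$, so (9) and Cramer's rule give $\|g\|\le n^{O_k(1)}\|h\|_{W_0}$. The recursion around the ring also gives $\|h\|\le\|h\|_{W_0}+k\|g\|$. Thus every response with $\|h\|=1$ has $\|C_jh\|\ge\mu$, for some $\mu=n^{-O_k(1)}$.

For small $\theta>0$, the consensus matrix $(1-\theta)A+\theta I$ satisfies the same bound with $\mu/2$. Otherwise a limit of unit responses, as $\theta\to0$, would violate the bound for $A$. Since $\|g\|\le2\|h\|$, its gain is at least $\mu/4$. $\blacksquare$

Applied with $2k$ in place of $k$, these theorems locate the transition for identifying $k$ agents on this family between connectivity $4k-1$ and $4k$.

## VII. An example

For $\kappa=3$, collectors and distributors are unnecessary. Add the diagonal edges $(r,c)\to(r+1,c+1)$ to the grid of $H_0$. The grid remains planar, so the graph is still a barrier. Concatenating $6L$ copies gives a network with $n=72L+3$ agents and in-degrees at most $8$.

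This network is $3$-connected. After two deletions, the surviving clique vertices lie in one strong component, as in Lemma III.2. A surviving grid vertex lies on a row, a column, and a diagonal that share no other vertex. One of these three paths is intact, is entered from a whole clique, and leads to a whole clique.

By [1], generic weights let every agent of this network identify one malicious agent from exact data. The proof of Theorem IV.1 uses only the barrier property and the size of the junctions, so it applies here with $p=1/6$. For all weights there are therefore $24L$ observers and $24L$ suspects such that any two suspects $a,b$ explain a drift of rate $\nu$ with outputs that differ by at most $\nu\tau_{ab}(5/6)^{L/2}$.

## VIII. Conclusion

The connectivity thresholds for linear consensus do not remain sufficient at subexponential precision, even with optimized weights. In directed networks no fixed connectivity suffices against one misbehaving agent. Our examples require $\Theta(n)$ bits of accuracy, which is the worst possible order for sufficiently connected graphs of bounded in-degree. In undirected networks a sufficient connectivity must be at least $2k$ for detection and $4k$ for identification, and these values are exact for chains of cliques.

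Several questions remain. We have not shown that connectivity $2k$ avoids exponential precision on every undirected graph. Our directed bound remains $\exp(-n^{\Omega(1)})$ for $\kappa\le\alpha\log_2n$ with fixed $\alpha<1/2$, but we have not optimized the constants and do not know what happens at much larger connectivity. Finally, our lower bounds do not cover signed weights, time-varying weights, or agents with additional state.
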